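# On the optimal parallel depth of branching Monte Carlo search for the PageRank vector

Claude

*Autonomous unpublished manuscript*

We ask how far cloning and selection of random walks can shorten the parallel running time (depth) of the Markov chain Monte Carlo search for the PageRank vector. The chain is reversible, has spectral gap at least $\alpha$, and is accessible only through simulated transitions. Walks start from a distribution that exceeds the stationary one by a factor of at most $e^L$. The error in $l_2$ must be at most $\varepsilon$, and $W=e^w$ operations are allowed. Put $H=L+\ln(1/\varepsilon)$. For small $\alpha$ and $\varepsilon$, $L\ge1$, and $W$ above a fixed polynomial in $H/(\alpha\varepsilon)$, we prove that the best depth, in the worst case over chains of all sizes, has order
$$\frac{H^2}{\alpha(H+w)}+\frac{H}{\sqrt\alpha}.$$
For a cold start we also find the exact constant. In particular, if $w/L$ is fixed, $\alpha\to0$ and $\ln\frac1{\alpha\varepsilon}=o(L)$, the best depth is
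$$(1+o(1))\,\frac{\left(\sqrt{L+w}-\sqrt w\right)^2}{4\alpha}.$$
The lower bounds cover all adaptive rules of branching. The exact upper bound rests on a Gaussian lower estimate for hitting probabilities that holds for every finite reversible chain.

## 1. Introduction

Let $P=\|p_{ij}\|_{i,j=1}^n$ be an irreducible stochastic matrix. Its PageRank vector is the distribution $\pi$ with $\pi^TP=\pi^T$. Gasnikov and Dmitriev [1] estimate $\pi$ in the norm $l_2$ by running many independent walks in parallel. Every walk must first pass through a burn-in period, whose length does not depend on the number of processors. In Remark 8 of [1] they propose letting the walking particles divide, and they leave the intensity of division to be chosen.

Their aim is to save operations. The proposal also raises a question about time. *If particles may be divided and selected by any rule, must one still wait for the burn-in? What is the least depth attainable with a given amount of work?*

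We formalize this as follows. An algorithm creates particles by two operations.

- A *birth* creates a particle at a vertex drawn from a distribution $\mu$.
- A *step* takes an existing particle, at a vertex $i$, and creates a child of it at the vertex $j$ with probability $p_{ij}$. The parent remains available.

The algorithm knows $n$ and the parameters introduced below, and it sees the vertex of every particle. It has no other access to $P$ or $\mu$. Births take no time. In one *round* it may apply any number of steps to particles that already exist, chosen in the light of everything seen so far. Its *work* is the number of operations, and its *depth* is the number of rounds.

We impose two conditions on the input.

- *Reversible SG-condition:* $\pi_ip_{ij}=\pi_jp_{ji}$, and all eigenvalues of $P$ other than $1$ lie in $[-1+\alpha,1-\alpha]$.
- *Start condition:* $\mu_i\le e^L\pi_i$ for all $i$.

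For a start at a fixed page $i$ one can take $L=\ln(1/\pi_i)$. For a uniform start one can take $L=\ln(1/(n\min_i\pi_i))$.

Let $D_*=D_*(\alpha,L,\varepsilon,W)$ be the least depth of an algorithm with work at most $W$ that, for every $n$ and every such input, returns $\vec p$ with
$$\Pr\left(\|\vec p-\pi\|_2\le\varepsilon\right)\ge2/3 .$$
The output need not be a distribution, since projecting it onto the simplex cannot increase the error. Throughout,
$$w=\ln W,\qquad H=L+\ln(1/\varepsilon),\qquad \tau_*=\left(\sqrt{L+w}-\sqrt w\right)^2 .$$
Equivalently, $\tau_*$ is the root of
$$\tau_*+2\sqrt{\tau_*w}=L. \tag{1}$$

**Remark 1.** Reversibility cannot be dropped, as a version of the winning streak chain [2] shows. Take levels $0,1,\dots,r$, where level $0$ is one page and every other level has $N$ pages. With probability $1/(2r)$ the walk jumps to level $r$. Otherwise it passes from level $k$ to level $\max(k-1,0)$. Within a level it lands uniformly.

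The rows of $P^r$ coincide, so the gap is $1$. The page at level $0$ has PageRank at least $1/2$. The uniform distribution on level $r$ satisfies the start condition with $e^L=2r$. Yet no particle reaches the leading page in fewer than $e^L/2$ rounds, whatever the work.

Section 2 compares the results with earlier work. Section 3 collects standard facts and states the estimate for hitting probabilities (Theorem 1). Section 4 gives the order of $D_*$ (Theorem 2), and Section 5 gives its exact asymptotics (Theorem 3). The proofs are in the appendix.

## 2. Review and discussion of known and new ways to reduce the depth

The first two rows of the table are the methods of [1], with the classical spectral estimate of the burn-in [2] written in our notation. All four rows assume the two conditions of Section 1.

| **Method** | **Further conditions** | **Work** | **Depth** |
|---|---|---|---|
| One trajectory [1] | none | $O\left((H+\varepsilon^{-2})/\alpha\right)$ | the same |
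| Independent trajectories [1] | none | $O\left(H/(\alpha\varepsilon^2)\right)$ | $\left\lceil (L/2+\ln(2/\varepsilon))/\alpha\right\rceil$ |
| Extrapolation (Section 4) | those of Theorem 2 | $W$ | $O\left(\frac{H^2}{\alpha(H+w)}+\frac H{\sqrt\alpha}\right)$, optimal in order |
| Selection (Section 5) | those of Theorem 3 | $W$ | $(1+o(1))\,\tau_*/(4\alpha)$, asymptotically optimal |

Running many short chains reduces the variance, but each chain still has to be warmed up [3]. Speculative execution accelerates a single Metropolis chain by exploiting its accept-or-reject structure [4], which is not available here.

The closest results on parallel walks concern hitting and covering. Alon et al. [5] showed that $k$ walks cover a cycle only about $\ln k$ times faster than one. Rivera, Sauerwald and Sylvester [6] bound cover times of multiple walks through partial mixing times. Selection among particles is the subject of Aldous and Vazirani [7], and the variance of averages over a prescribed tree is studied by Rohe [8]. We know of no earlier determination of $D_*$, either in order or with the exact constant.

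Several ingredients come from other work.

- Estimating a stationary probability from returns to the vertex is the idea of Lee, Ozdaglar and Shah [9].
- Chebyshev acceleration is classical [10].
- Hiding a path behind large, randomly labelled levels is a standard device in query lower bounds; compare [11].
- The proof of Theorem 1 uses the Stroock–Varopoulos inequality. The constant $4$ is familiar from its special case $\mathcal E(f,\ln f)\ge4\mathcal E(\sqrt f,\sqrt f)$; see [12].
- The Gaussian quantile function is used with Markov semigroups by Bakry and Ledoux [13].

Lower estimates of transition probabilities are known from reverse hypercontractivity under modified logarithmic Sobolev inequalities [14], and, as time tends to zero, for symmetric diffusions [15]. Theorem 1 is non-asymptotic, allows jumps, and uses only a Dirichlet eigenvalue.

**Remark 2.** Our upper bounds hold for every $n$. The lower bounds use weighted chains with $n$ much larger than $W^2$. They do not apply to algorithms that can read entries of $P$.

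## 3. The method of many walks

Write $E_\pi g=\sum_i\pi_ig(i)$ and
$$\mathcal E(g,h)=\tfrac12\sum_{i,j}\pi_ip_{ij}\,(g(i)-g(j))(h(i)-h(j)).$$
We need three standard consequences of the spectral theorem [2].

If $\nu\le M\pi$ is a distribution and $Q$ is a polynomial with $Q(1)=1$, then
$$\|\nu^TQ(P)-\pi^T\|_2\le\|\nu^TQ(P)-\pi^T\|_1\le\sqrt M\max_{|x|\le1-\alpha}|Q(x)|. \tag{2}$$
For every vertex $j$,
$$|P^m(j,j)-\pi_j|\le(1-\alpha)^m,\qquad \operatorname{Var}_\pi P^m(\cdot,j)\le(1-\alpha)^{2m}\pi_j. \tag{3}$$
If $g$ vanishes on a set $A$, then $(E_\pi g)^2\le(1-\pi(A))E_\pi g^2$, and so
$$\mathcal E(g,g)\ge\alpha\operatorname{Var}_\pi g\ge\alpha\,\pi(A)\,E_\pi g^2. \tag{4}$$

These facts describe a typical walk. With $e^w$ walks at our disposal, events of probability about $e^{-w}$ also matter. We therefore need a *lower* estimate for the probability of arriving early.

Let $\bar\Phi$ be the upper tail of the standard normal law and $\varphi$ its density. Let $\tilde T_A$ be the hitting time of $A$ for the walk that makes its $P$-steps at the times of a Poisson process of rate $1$.

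**Theorem 1.** *Let $P$ be a finite irreducible reversible chain and $A$ a nonempty set of vertices. Suppose that $\lambda>0$ and that $\mathcal E(g,g)\ge\lambda E_\pi g^2$ for all $g$ vanishing on $A$. For $\tau\ge1$ and $z\ge1$ put $t=(\tau+3\ln\tau+3)/(4\lambda)$. Then*
$$\pi\left\{i:\ \Pr\nolimits_i(\tilde T_A\le t)<\tfrac12\bar\Phi(z)\right\}\le13\,\tau^2\exp\left(-\tau-\sqrt{2\tau}\,z+\sqrt2\,z\right).$$

**Remark 3.** For $z\approx\sqrt{2w}$ the main part of the exponent is $-(\tau+2\sqrt{\tau w})$, which explains equation (1). The same expression arises for a walk on a half-line with a weak drift towards $A$. There the term $\tau$ is the progress due to the drift, and $2\sqrt{\tau w}$ is the lead of the luckiest of $e^w$ walks. Theorem 1 says that, to leading order, no reversible chain is slower than this one.

## 4. The extrapolation algorithm

The first algorithm stops the walks before they have mixed and cancels the bias with signed weights. Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, and put $\Lambda=L/2+\ln(4/\varepsilon)$.

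**Step 1. Parameters:** $d=\lceil\min(w/8,H/\sqrt\alpha)\rceil$, and $m$ is the least even integer with $m\ge\Lambda^2/(4\alpha d^2)$.

**Step 2. Weights:** compute
$$q(y)=\sum_{j=0}^dc_jy^j=\frac{\mathcal T_d(2e^{\alpha m}y-1)}{\mathcal T_d(2e^{\alpha m}-1)} .$$

**Step 3. Walks:** run $K=\lceil12\cdot36^d/\varepsilon^2\rceil$ independent walks from $\mu$ for $dm$ steps. Let $\vec x_j$ be their empirical distribution at time $jm$.

**Step 4. Answer:** $\vec p=\sum_jc_j\vec x_j$.

**Theorem 2.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. If $\alpha\le1/8$, $\varepsilon\le\varepsilon_0$, $L\ge1$ and $w\ge C\ln(H/(\alpha\varepsilon))$, then*
$$c\left(\frac{H^2}{\alpha(H+w)}+\frac H{\sqrt\alpha}\right)\le D_*\le C\left(\frac{H^2}{\alpha(H+w)}+\frac H{\sqrt\alpha}\right).$$
*The upper bound is attained by the algorithm above if $w>H$, and by ordinary independent trajectories if $w\le H$.*

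Thus, while $w=O(H)$, no branching rule improves the order $H/\alpha$ of the burn-in. Beyond that point the speed-up is proportional to the logarithm of the work, until the depth reaches $H/\sqrt\alpha$.

## 5. The algorithm with selection

To get the exact constant we use the fact that the target is the PageRank vector in $l_2$. Either $\|\pi\|_2<\varepsilon$, or some page has PageRank at least $\varepsilon^2$. Such a page can be recognized by returns to it, and it is a good starting point for new walks. It is therefore enough for one particle to find it.

Fix $\eta\in(0,1/4)$.

**Step 1. Parameters:**
$$\tau=\frac{1+\eta}{1-2\eta}\,\tau_*,\qquad t=\frac{\tau+3\ln\tau+3}{4(1-\eta)\alpha},\qquad k=\left\lceil t+\sqrt{2tw}+w\right\rceil,$$
$$m=\left\lceil\frac1\alpha\ln\frac8{\eta\varepsilon^2}\right\rceil,\qquad K=\lceil W^{1-\eta}\rceil,\qquad J=\lceil26w/\varepsilon^2\rceil .$$

**Step 2. Search:** run $K$ independent walks from $\mu$ for $k+m$ steps.

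**Step 3. Division:** from every particle created in Step 2, run $J$ independent walks for $m$ steps. Accept the particle if at least $\varepsilon^2J/2$ of them end at its own vertex.

**Step 4. Selection:** if no particle is accepted, return $\vec p=\vec0$. Otherwise take the first accepted particle.

**Step 5. Answer:** run $J$ new walks of $m$ steps from this particle, and return the empirical distribution of their endpoints.

**Theorem 3.** *Let the parameters vary so that $\varepsilon\le1/4$ and*
$$\alpha\to0,\qquad \ln\frac1\varepsilon=o(\tau_*),\qquad \alpha w=o(\tau_*),\qquad \ln\frac L{\alpha\varepsilon}=o(w). \tag{5}$$
*Then*
$$D_*=(1+o(1))\,\frac{\left(\sqrt{L+w}-\sqrt w\right)^2}{4\alpha}.$$
*The algorithm above attains this depth up to a factor that tends to $1$ as $\eta\to0$.*

Conditions (5) hold, for example, if $w/L$ is fixed, $\alpha\to0$ and $\ln\frac1{\alpha\varepsilon}=o(L)$. For $w=L$ the optimal depth is about $0.043\,L/\alpha$, against $0.5\,L/\alpha$ for the classical burn-in. Within the regime (5), it is asymptotic to $L/(4\alpha)$ when $w=o(L)$, and to $L^2/(16\alpha w)$ when $L=o(w)$.

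This also determines a best intensity of division, as far as depth is concerned. In the regime (5), particles need not divide at all during the search, and they divide in a short burst after it. No other schedule, even an adaptive one, has asymptotically smaller worst-case depth.

The exact constant remains open when $\ln(1/\varepsilon)$ is comparable with $\tau_*$. It also remains open for estimating a general average $E_\pi g$, where there may be no heavy page to select.

## Appendix: Proofs of the theorems

### A. Proof of Theorem 1

For $f\in(0,1]$ let $\zeta=\bar\Phi^{-1}(f)\in[-\infty,\infty)$. For $s\ge1$ put
$$S=s+\sqrt{2s}\,\zeta,\qquad \psi(s,f)=\max(e^S,1),$$
$$G(s,f)=\begin{cases}\sqrt{2(1+S/s)}\;e^{S/2}-\sqrt2,&S>0,\\0,&S\le0.\end{cases}$$
Both functions are continuous. Where $S\le0$ we set the derivatives of $\psi$ equal to zero. Where $S>0$, the identities $d\zeta/df=-1/\varphi(\zeta)$ and $\varphi'(\zeta)=-\zeta\varphi(\zeta)$ give
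$$\psi_f=-\frac{\sqrt{2s}\,e^S}{\varphi(\zeta)},\qquad \psi_{ff}=\frac{(S+s)e^S}{\varphi(\zeta)^2},\qquad \psi_s=\frac{(S+s)e^S}{2s},$$
$$G_f^2=\left(1+\frac1{S+s}\right)^2\psi_{ff}.$$

We draw two conclusions. First, $4\psi_s\le(G+\sqrt2)^2$ everywhere, and hence
$$\psi_s\le\frac{1+1/s}4\,G^2+\frac{1+s}2. \tag{6}$$

Second, $\psi$ is convex in $f$, because at the point $S=0$ its slope jumps upwards, from a negative value to zero. For $f_1>f_2$ the Cauchy–Schwarz inequality therefore gives
$$(\psi_f(f_1)-\psi_f(f_2))(f_1-f_2)\ge\left(\int_{f_2}^{f_1}\sqrt{\psi_{ff}}\,df\right)^2\ge\frac{(G(f_1)-G(f_2))^2}{(1+1/s)^2}. \tag{7}$$

Now put $\delta=\bar\Phi(z)/2$ and
$$f_u(i)=\delta+(1-\delta)\Pr\nolimits_i(\tilde T_A\le u),\qquad u\ge0.$$
On $A$ we have $f_u=1$, so $\psi=1$ and $\psi_f=G=0$ there. Outside $A$ we have $\delta\le f_u<1$ and $\partial_uf_u=(P-I)f_u$.

Define $s(u)$ by
$$s(0)=1,\qquad s'=4\lambda(1+1/s)^{-3},$$
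and let $F(u)=E_\pi\psi(s(u),f_u)$. This function is locally Lipschitz. For almost every $u$, the chain rule and reversibility give
$$F'=s'E_\pi\psi_s-\mathcal E(\psi_f,f_u),$$
where the derivatives of $\psi$ are evaluated at $(s(u),f_u(\cdot))$. By (7), and since $G$ vanishes on $A$,
$$\mathcal E(\psi_f,f_u)\ge(1+1/s)^{-2}\mathcal E(G,G)\ge\lambda(1+1/s)^{-2}E_\pi G^2 .$$
Substitute (6). By the choice of $s'$, the terms containing $E_\pi G^2$ cancel, and
$$F'\le s'(1+s)/2 .$$

Since $\bar\Phi(z+1)\le e^{-z-1/2}\bar\Phi(z)\le\delta$, we have $F(0)\le e^{1+\sqrt2(z+1)}$. The function $s$ reaches $\tau$ at the time
$$u_*=\frac1{4\lambda}\int_1^\tau(1+1/s)^3\,ds\le t .$$
Consequently
$$F(u_*)\le e^{1+\sqrt2}e^{\sqrt2z}+(\tau+1)^2/4\le13\,\tau^2e^{\sqrt2z}.$$

If $\Pr_i(\tilde T_A\le t)<\delta$, then $f_{u_*}(i)<2\delta=\bar\Phi(z)$. Hence $\psi(\tau,f_{u_*}(i))\ge e^{\tau+\sqrt{2\tau}z}$. Markov's inequality completes the proof. ∎

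### B. The upper bound in Theorem 2

Suppose first that $w>H$. The output of the extrapolation algorithm has mean $\mu^Tq(P^m)$, and $q(1)=1$. If $|x|\le1-\alpha$, then $0\le x^m\le e^{-\alpha m}$, so
$$|q(x^m)|\le\frac1{\mathcal T_d(2e^{\alpha m}-1)}=\frac1{\cosh\left(2d\operatorname{arcosh}e^{\alpha m/2}\right)}\le2e^{-2d\sqrt{\alpha m}}\le2e^{-\Lambda}.$$
Here we used $\cosh y\le e^{y^2/2}$. By (2), the bias is at most $\varepsilon/2$.

All roots of $q$ are positive, so its coefficients alternate in sign. If $y_1,\dots,y_d\in(-1,1)$ are the roots of $\mathcal T_d$, then
$$\sum_j|c_j|=|q(-1)|=\prod_i\left(1+\frac2{2e^{\alpha m}-1-y_i}\right)\le\prod_i\left(1+\frac2{1-y_i}\right)=\mathcal T_d(3)\le6^d .$$
Thus $\vec p$ is the average of $K$ independent vectors of norm at most $6^d$, and $E\|\vec p-E\vec p\|_2^2\le36^d/K$. The deviation exceeds $\varepsilon/2$ with probability at most $1/3$.

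Since $\Lambda\le2H$, the depth is
$$dm\le\frac{\Lambda^2}{4\alpha d}+2d=O\left(\frac{H^2}{\alpha w}+\frac H{\sqrt\alpha}\right).$$
The work is $O(e^{w/2}H/(\alpha\varepsilon^2))$, which is at most $W$ if $C$ is large.

If $w\le H$, use the endpoints of $\lceil12/\varepsilon^2\rceil$ independent walks of length $\lceil\Lambda/\alpha\rceil$. The same estimates of bias and variance apply, and the depth is $O(H/\alpha)$. ∎

### C. The upper bound in Theorem 3

Fix $\eta$. Conditions (5) imply that $\tau_*$, $L$ and $w$ tend to infinity, and also that $w=o(t)$ and $m=o(t)$. The depth is therefore
$$k+3m=(1+o(1))\,\frac{1+\eta}{(1-\eta)(1-2\eta)}\cdot\frac{\tau_*}{4\alpha}.$$
The work is at most $K(k+m+1)(1+Jm)+Jm=e^{(1-\eta+o(1))w}$, which is eventually at most $W$.

**The search.** Suppose that some page $j$ has $\pi_j\ge\varepsilon^2$. Let
$$A=\{i:P^m(i,j)\ge\pi_j/2\}.$$
We have $(1-\alpha)^m\le\eta\varepsilon^2/8$. By (3) and Chebyshev's inequality,
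$$1-\pi(A)\le4(1-\alpha)^{2m}/\pi_j\le\eta .$$
By (4), Theorem 1 applies with $\lambda=(1-\eta)\alpha$.

Take $z=\sqrt{2(1-2\eta)w}$. From (1),
$$\tau+\sqrt{2\tau}\,z\ge\sqrt{1+\eta}\,L .$$
Also $z=o(L)$, because $L\ge2\sqrt{\tau_*w}$ and $\tau_*\to\infty$, and $\ln\tau=o(L)$. So the exceptional set in Theorem 1 has $\pi$-measure $o(e^{-L})$. Its $\mu$-measure is then eventually below $1/2$, and
$$\Pr\nolimits_\mu(\tilde T_A\le t)\ge\bar\Phi(z)/4=e^{-(1-2\eta+o(1))w}.$$

By Bernstein's inequality, a Poisson variable of mean $t$ exceeds $k$ with probability at most $e^{-w}$. Hence the discrete walk visits $A$ within $k$ steps with probability at least $\bar\Phi(z)/5$. From $A$ it reaches $j$ in $m$ further steps with probability at least $\varepsilon^2/2$. Since $K\varepsilon^2\bar\Phi(z)\to\infty$, some walk of Step 2 visits $j$ with probability $1-o(1)$.

**The test.** By (3), the return probability $P^m(i,i)$ is at least $7\varepsilon^2/8$ if $\pi_i\ge\varepsilon^2$, and it is below $\varepsilon^2/4$ if $\pi_i<\varepsilon^2/8$. By Chernoff's bounds, a particle of the first kind is rejected, or one of the second kind is accepted, with probability at most $e^{-\varepsilon^2J/13}\le W^{-2}$. At most $W$ particles are tested. So with probability $1-o(1)$ no such error occurs.

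**The answer.** Suppose that the search and the tests succeed. If no particle is accepted, then $\max_i\pi_i<\varepsilon^2$. In that case $\|\pi\|_2<\varepsilon$, and the zero vector is a correct answer.

Otherwise the selected vertex $i$ has $\pi_i\ge\varepsilon^2/8$. By (2) with $M=1/\pi_i$, the bias in Step 5 is at most $\varepsilon/\sqrt8$. The random deviation exceeds $\varepsilon/2$ with probability at most $4/(J\varepsilon^2)=o(1)$.

Letting $\eta\to0$ gives the upper bound. ∎

### D. The lower bounds in Theorems 2 and 3

**The chain.** Let $\alpha\le1/8$, and put
$$\rho=1-\alpha,\qquad v=\sqrt{1-\rho^2}\le\tfrac12,\qquad a=\frac{1+v}2,\qquad b=\frac{1-v}2,\qquad \gamma=\frac ba .$$
The chain $B_R$ has levels $0,\dots,R$. From a level $k\ge1$ it moves down with probability $a$ and up with probability $b$. At level $R$ an upward move means staying in place. From level $0$ it moves up with probability $v$ and otherwise stays.

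This chain is reversible, with weight $1$ at level $0$ and weight $(1-\gamma)\gamma^{k-1}$ at level $k\ge1$. Thus
$$\pi(\text{level }0)=\frac1{2-\gamma^R},\qquad \pi(\text{levels}\ge r)=\frac{\gamma^{r-1}-\gamma^R}{2-\gamma^R}\quad(1\le r\le R). \tag{8}$$

Let $M$ be its symmetrized transition matrix. Deleting level $0$ leaves a nonnegative symmetric matrix with row sums at most $\rho$, since $b\le\sqrt{ab}=\rho/2$. By interlacing, the second eigenvalue of $M$ is at most $\rho$. Moreover,
$$y^T(M+\rho I)y=(1-v+\rho)y_0^2+2\sqrt{av}\,y_0y_1+\frac\rho2y_1^2+\frac\rho2\sum_{k=1}^{R-1}(y_k+y_{k+1})^2+\left(\frac\rho2+b\right)y_R^2 .$$
This is nonnegative, because $av\le3/8\le(1-v+\rho)\rho/2$. So the gap is at least $\alpha$.

Level $0$ remains a single page, which we call the *root*. Replace every other level by at least $N$ pages, on which the walk lands uniformly. This preserves reversibility and adds only zero eigenvalues. Label the pages at random.

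With probability at least $1-W^2/N$, no page other than the root is generated twice. Until such a repetition, the labels are fresh and carry no information about the levels. We let $N\to\infty$ with all other parameters fixed. It is then enough to study an algorithm that is told, for each particle, only whether it is at the root. We may assume that the algorithm respects its limits $W$ and $D$ on every sequence of answers, and that $D\le W$.

**One line of descent.** Let $h$ be the largest probability of reaching the root within $D$ steps from a level at least $r$. Clearly $h=0$ if $D<r$. If $vD\le r$, then
$$h\le D\exp\left(-\frac{(r-vD)^2}{2D}\right). \tag{9}$$
Indeed, the last visit to level $r$ before the root is reached occurs at one of $D$ possible times. Starting at that time, a sum of at most $D$ independent $\pm1$ variables of mean $v$ must reach $r$. Hoeffding's maximal inequality and a union bound give (9).

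**A cold start.** Let $L\ge2$ and $\varepsilon\le1/4$. Take
$$r=1+\left\lfloor\frac{L-\ln3}{\ln(1/\gamma)}\right\rfloor,$$
and let $\mu$ be $\pi$ conditioned on the levels at least $r$. By (8), the start condition holds when $R$ is large.

A correct answer has norm at most $2$, and its coordinate at the root is at least $1/4$. It has at most $64$ coordinates of that size. So the probability of answering correctly without having seen the root tends to zero as $N\to\infty$.

Fix the algorithm's own randomness, and give it the answer "not the root" for every particle. This produces a fixed forest with at most $W$ particles and at most $D$ generations. The real run follows this forest until it first meets the root. Each line of descent in the forest is an ordinary walk from $\mu$. Hence the root is met with probability at most $Wh$, and a successful algorithm must satisfy
$$Wh\ge1/2. \tag{10}$$

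**High accuracy.** Let $L\ge1$, and let $\varepsilon$ be small. Now $\mu$ is the point mass at the root, whose label we fix. This start is admissible because the root has PageRank at least $1/2$. Take
$$r=\left\lfloor\frac{\ln(1/(12\varepsilon))}{\ln(1/\gamma)}\right\rfloor,$$
and compare $B_r$ with $B_R$, choosing the sizes of the levels so that both chains have the same $n$. By (8), for large $R$ the two PageRanks of the root differ by more than $2\varepsilon$. A successful algorithm must therefore distinguish the chains with advantage at least $1/3$.

Attach an independent uniform random variable to every possible position in the genealogy, and use it to decide the corresponding step in both chains. The two runs give the same answers unless, in one of them, a particle at level $r$ has a descendant at the root.

To bound this event, consider the $i$-th particle created, and condition on its being at level $r$. Fix the algorithm's randomness and all the variables except those of the proper descendants of this particle. Give the answer "not the root" for all these descendants. As before, we obtain a fixed tree, which the real run follows up to the first descendant at the root. The conditional probability that there is such a descendant is at most $Wh$.

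Summing over $i$ and over the two chains, the advantage is at most $2W^2h$. A successful algorithm must therefore satisfy
$$W^2h\ge1/8. \tag{11}$$

**Completion of Theorem 2.** Use the cold start if $L\ge\ln(1/\varepsilon)$, and the high-accuracy construction otherwise. We have $\sqrt\alpha\le v\le\sqrt{2\alpha}$ and $\ln(1/\gamma)\le8v/3$. So in both cases $r\ge c'H/\sqrt\alpha$ for an absolute constant $c'>0$, provided that $\varepsilon_0$ is small enough.

Inequality (11) holds in both cases, and it forces $D\ge r$. If $vD\le r/2$, then (9) and (11) give
$$\frac{r^2}{8D}\le\ln(8W^2D)\le4w .$$
Hence
$$D\ge\max\left\{r,\ \min\left(\frac r{2v},\frac{r^2}{32w}\right)\right\},$$
which is the required bound. ∎

**Completion of Theorem 3.** Use the cold start. Under (5),
$$v^2=(2+o(1))\alpha,\qquad r=(1+o(1))\frac L{2v}.$$
Fix $\eta\in(0,1)$ and suppose that $D\le D_0=(1-\eta)\tau_*/(4\alpha)$. By (1),
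$$2v(r-vD_0)=(1+o(1))L-(1-\eta+o(1))\tau_*\ge(2-o(1))\sqrt{\tau_*w}.$$
In particular $vD_0<r$. The function $(r-vD)^2/(2D)$ decreases for $D\le r/v$, so
$$\frac{(r-vD)^2}{2D}\ge\frac{(r-vD_0)^2}{2D_0}\ge\frac{1-o(1)}{1-\eta}\,w .$$
Since $\ln D\le\ln(L/\alpha)=o(w)$, estimate (9) gives $Wh\to0$. This contradicts (10). Thus eventually $D_*>(1-\eta)\tau_*/(4\alpha)$, for every $\eta$. ∎

## References

1. A. V. Gasnikov, D. Yu. Dmitriev. On efficient randomized algorithms for finding the PageRank vector. arXiv:1410.3120.
2. D. A. Levin, Y. Peres. *Markov Chains and Mixing Times.* 2nd ed. AMS, 2017.
3. C. C. Margossian, A. Gelman. For how many iterations should we run Markov chain Monte Carlo? arXiv:2311.02726.
4. E. Angelino, E. Kohler, A. Waterland, M. Seltzer, R. P. Adams. Accelerating MCMC via parallel predictive prefetching. arXiv:1403.7265.
5. N. Alon, C. Avin, M. Koucký, G. Kozma, Z. Lotker, M. R. Tuttle. Many random walks are faster than one. *Combin. Probab. Comput.* 20 (2011).
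6. N. Rivera, T. Sauerwald, J. Sylvester. Multiple random walks on graphs: mixing few to cover many. *Combin. Probab. Comput.* 32 (2023).
7. D. Aldous, U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.
8. K. Rohe. A critical threshold for design effects in network sampling. *Ann. Statist.* 47 (2019).
9. C. E. Lee, A. Ozdaglar, D. Shah. Computing the stationary distribution, locally. *NIPS*, 2013.
10. G. H. Golub, R. S. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3 (1961).
11. A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann, D. A. Spielman. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.
12. P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.* 6 (1996).
13. D. Bakry, M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123 (1996).
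14. E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23 (2013).
15. M. Hino, J. A. Ramírez. Small-time Gaussian behavior of symmetric diffusion semigroups. *Ann. Probab.* 31 (2003).
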